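# SPARSE MULTIPLICATIVE DIFFUSION MODELS: OPTIMAL NOISING TIMES UP TO A CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiplicative diffusion models corrupt data in $\mathbb R^d$ by random rotations generated by a skew-symmetric tensor. Large dimensions call for sparse tensors, whose convergence was left open when these models were introduced. For linear noise without drift, we determine the best noising time for every sparsity pattern, up to a universal constant. The noising time is the time after which every data distribution is within KL divergence $\varepsilon<1/8$ of its latent distribution. Let $\lambda$ be the spectral gap of the graph whose edge weights are the noise variances of the matrix entries. Every tensor needs time at least $(2\lambda)^{-1}\log(d/8\varepsilon)$, however its entries are correlated. Conversely, on every connected weighted graph, independent rotations along the edges need time at most $C\lambda^{-1}\log(d/\varepsilon)$. No density or moment is required of the data. In particular, $2(d-1)$ nonzero entries, the fewest that allow convergence, suffice to match every tensor of the same Frobenius norm up to a constant. The ring tensor proposed for image generation needs time of order $d^2\log(d/\varepsilon)$.

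## 1 INTRODUCTION

Gruhlke, Resseguier & Talla (2026) introduced the multiplicative score-based generative model (MSGM). Its forward process preserves the norm of each data point and randomizes its direction, so the latent distribution inherits the tails of the data. They prove exponential convergence in $L^2$ under a rank condition on the noise tensor. This condition forces every pair of coordinates to interact directly. Their image experiment therefore uses a sparse tensor outside the theory. In their Section K, they leave the convergence of such tensors open and conjecture that non-local tensors are faster than local ones.

We ask how fast a tensor with a prescribed sparsity pattern can be, measuring convergence in KL divergence from the worst data distribution. The answer has four parts.

**A lower bound for all tensors:** The variances of the entries of a linear skew-symmetric noise define a weighted graph, with spectral gap $\lambda$. No correlation between entries and no number of Brownian motions can bring the noising time below order $\lambda^{-1}\log d$ (Theorem 3.1.1).

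**A matching construction on every graph:** Giving each edge its own Brownian motion attains this order (Theorem 3.2.1). This is our main result. Its constant is independent of the dimension, the degrees, the weights and the data.

**Optimal sparse designs:** At a fixed Frobenius norm, finding the fastest tensor on a given pattern reduces, up to a constant, to a semidefinite program (Corollary 3.2.2). Tensors with $O(d)$ entries can reach the optimal order $\log d$. Tensors of bounded range on a square image need at least order $d\log d$ (Section 6).

**An entropy plateau:** With bounded degrees and rates, the KL divergence can stay at $1-o(1)$ times its initial value for a time of order $\log d$ (Theorem 3.3.1). On bounded-degree expanders, the optimal noising time is thus reached although no dimension-free logarithmic Sobolev inequality holds.

## 2 MULTIPLICATIVE SCORE-BASED GENERATIVE MODEL

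### 2.1 FORWARD SDE AND LATENT DISTRIBUTION

Let $d\ge2$. A *tensor* is a list $\mathbf G=(G^1,\dots,G^m)$ of real skew-symmetric $d\times d$ matrices, with $m$ arbitrary. The forward process solves the Stratonovich equation

$$dx_s=\sum_{k=1}^m G^kx_s\circ dB^k_s .\tag{2.1}$$

Thus $x_s=U_sx_0$, where $U_s\in SO(d)$ is independent of $x_0$. We write $p_s$ for the law of $x_s$. The latent distribution $p_\infty$ is the law of $\|x_0\|$ times an independent uniform unit vector.

Scaling $\mathbf G$ only rescales time. When comparing designs we therefore bound $\|\mathbf G\|^2:=\sum_k\|G^k\|_F^2$ by $d$, the normalization of Gruhlke et al.

### 2.2 THE NOISING TIME

Define

$$\mathcal D_{\mathbf G}(s)=\sup_{p_0}D_{KL}(p_s\|p_\infty),\qquad T_{\mathbf G}(\varepsilon)=\inf\{s:\mathcal D_{\mathbf G}(s)\le\varepsilon\},$$

where $p_0$ ranges over all probability measures on $\mathbb R^d$. Let $\mathbb S$ be the sphere of radius $\sqrt d$ and $\sigma$ its uniform probability measure. By linearity of (2.1) and joint convexity of the divergence,

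$$\mathcal D_{\mathbf G}(s)=\sup_{x\in\mathbb S}D_{KL}(\operatorname{Law}(U_sx)\,\|\,\sigma).\tag{2.2}$$

By data processing, this quantity is nonincreasing in $s$. Below, $C$ denotes universal constants that may change from line to line, and $\asymp$ means equality up to universal factors.

## 3 SPARSE TENSORS

### 3.1 A LOWER BOUND FROM THE VARIANCE PROFILE

The *variance profile* of $\mathbf G$ and its Laplacian are

$$c_{ij}=\sum_k(G^k_{ij})^2,\qquad \Lambda=\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^\top .$$

Let $\lambda=\lambda(c)$ be the smallest eigenvalue of $\Lambda$ on $\mathbf 1^\perp$. It is positive exactly when the graph $\{c_{ij}>0\}$ is connected.

The rate obtained by Gruhlke et al. is $(d-1)\min\sum_k\langle y,G^kx\rangle^2$, with the minimum taken over orthonormal pairs $x,y$. It is at most $(d-1)\min_{i\ne j}c_{ij}$. Hence it vanishes for every tensor with fewer than $d(d-1)$ nonzero entries. We work with $\lambda$ instead.

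**Theorem 3.1.1.** *Every tensor $\mathbf G$ with variance profile $c$ satisfies*

$$\mathcal D_{\mathbf G}(s)\ge\tfrac18\min\{1,\ d\,e^{-2\lambda s}\},\qquad s\ge0 .$$

*Hence, for $0<\varepsilon<1/8$,*

$$T_{\mathbf G}(\varepsilon)\ge\frac1{2\lambda}\log\frac d{8\varepsilon},\tag{3.1}$$

*where the right side is infinite if $\lambda=0$.*

See Section B for the proof.

### 3.2 GRAPH TENSORS ATTAIN THE BOUND

Let $J^{ij}=e_ie_j^\top-e_je_i^\top$. Given symmetric weights $c_{ij}\ge0$ with zero diagonal, the *graph tensor* $\mathbf G_c$ consists of the matrices $\sqrt{c_{ij}}\,J^{ij}$ for $i<j$ and $c_{ij}>0$. It has one Brownian motion and two nonzero entries per edge, and its variance profile is $c$.

**Theorem 3.2.1.** *There are universal constants $C,\kappa_*>0$ such that, for every $d\ge2$ and all weights $c$ with $\lambda>0$,*

$$\mathcal D_{\mathbf G_c}(s)\le C\,d^5e^{-\kappa_*\lambda s},\qquad s\ge2/\lambda .\tag{3.2}$$

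*Consequently, for $0<\varepsilon<1/8$,*

$$\frac1{2\lambda}\log\frac d{8\varepsilon}\ \le\ T_{\mathbf G_c}(\varepsilon)\ \le\ \frac C\lambda\log\frac d\varepsilon .\tag{3.3}$$

The proof occupies Sections C and D. Its idea is as follows. The entropy dissipation sees only the components of the score along the noise directions. The part of the score that is not lost is carried by the random rotation. It becomes visible after a time $O(1/\lambda)$, unless the energies $x_a^2$ are very uneven where the score is large. We control this unevenness through time-integrated moments of the joint law of the point and its score. A random-sign symmetry closes the moment inequalities with constants that do not depend on the graph.

For a connected graph $E$ on $\{1,\dots,d\}$, put

$$\lambda^\star(E)=\max\Big\{\lambda(c):\ c\text{ is supported on }E,\ \sum_{i,j}c_{ij}\le d\Big\}.\tag{3.4}$$

**Corollary 3.2.2.** *Let $0<\varepsilon<1/8$. Among tensors with $\|\mathbf G\|^2\le d$ whose entries vanish outside $E$,*

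$$\inf_{\mathbf G}T_{\mathbf G}(\varepsilon)\asymp\frac{\log(d/\varepsilon)}{\lambda^\star(E)} .$$

*Proof.* We have $\|\mathbf G\|^2=\sum_{i,j}c_{ij}$ and $\log(d/\varepsilon)\le4\log(d/8\varepsilon)$. Apply (3.1) to each admissible tensor, and (3.3) to a maximizer in (3.4). $\square$

### 3.3 THE ENTROPY PLATEAU

Ornstein–Uhlenbeck noising contracts the KL divergence at a dimension-free rate. Bounded-degree multiplicative noising cannot do so.

**Theorem 3.3.1.** *Fix an integer $\Delta\ge2$. For each $d$, take any tensor whose variance profile is connected, has at most $\Delta$ nonzero entries per row, and has row sums at most $1$. Let $p_0=\sigma(\,\cdot\mid x_1^2\ge d/2)$, so that $p_\infty=\sigma$. As $d\to\infty$,*

$$D_{KL}(p_s\|p_\infty)=\Big(\frac{\log2}2+o(1)\Big)d\qquad\text{uniformly for }0\le s\le\frac{\log 2}{8\Delta\log\Delta}\log d .$$

*In particular, an estimate $D_{KL}(p_s\|p_\infty)\le Ae^{-\alpha s}D_{KL}(p_0\|p_\infty)$ cannot hold for all $p_0$ and $s$ with $A,\alpha>0$ independent of $d$.*

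The obstruction is an extreme event, in which one coordinate holds half of the energy. Section E contains the proof.

## 4 WORKFLOW

Algorithm 1 turns Corollary 3.2.2 into a design procedure.

---

**Algorithm 1:** Design of a sparse forward process.

**Input:** connected pattern $E$, accuracy $\varepsilon<1/8$.

1. Maximize $\lambda$ over weights $c\ge0$ on $E$, subject to $\sum_{i,j}c_{ij}\le d$ and $\Lambda\succeq\lambda(I-\mathbf 1\mathbf 1^\top/d)$.
2. Form the graph tensor $\mathbf G_c$.
3. Set $T=C\lambda^{-1}\log(d/\varepsilon)$.

---

Evaluating the noise term costs $O(|E|)$ operations. If the exact reverse transition is applied to $p_\infty$ in place of $p_T$, its output $\hat p_0$ satisfies $D_{KL}(p_0\|\hat p_0)\le\varepsilon$ by data processing.

## 5 RELATED WORKS

With a graph tensor, (2.1) is the Brownian momentum process of heat conduction theory (Bernardin & Olla, 2005; Giardinà et al., 2007). Its squared coordinates form the Brownian energy process with parameter $1/2$. The closest earlier result is due to Kim & Sau (2024). In our normalization, they show that the spectral gap of this energy process lies in $[\lambda/2,\lambda]$ on every graph. For initial densities of $L^2$ norm $e^{\Theta(d)}$, such a gap gives a time $O(d/\lambda)$. Theorem 3.2.1 replaces $d$ by $\log d$, covers singular initial laws, and includes the signs of the coordinates. Kim and Sau also point to logarithmic Sobolev inequalities for such systems as a further problem. The laws in Theorem 3.3.1 are sign-invariant for graph tensors, so the logarithmic Sobolev constant of this energy process is not comparable to its gap on all graphs.

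More is known for jump processes. Kim, Quattropani & Sau (2025) obtain spectral gaps for exchange models on arbitrary graphs through a contracting dual process. Kim & Sau (2024) note that the analogous contraction is not known for the Brownian energy process, and we do not use one. Sharp mixing times are available for Kac's walk and related models in mean-field and one-dimensional geometries (Pillai & Smith, 2017; Caputo et al., 2020; 2025). For the exclusion process on general graphs, see Oliveira (2013), Hermon & Pymar (2020) and Hermon et al. (2026). Baer & Haah (2026) and Anshu et al. (2026) prove dimension-free spectral gaps for walks on unitary groups, which are again $L^2$ statements.

Several ingredients of our proofs are borrowed. Testing with a slow eigenfunction is standard for lower bounds (Wilson, 2004). Monotonicity of Fisher information through convexity goes back to McKean (1966), and Guillen & Silvestre (2025) survey its use for diffusions generated by rotations. Combining entropy with a Fisher information that includes undissipated directions follows the spirit of Villani (2009). The second-moment equation in Section C.2 is the two-particle duality of Giardinà et al. (2007). Section D.1 makes the classical commutator construction of Chow and Rashevskii quantitative. The new steps are the graph-independent estimates in Sections C.2–C.4.

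## 6 EXAMPLES

The table applies Theorem 3.2.1 to five graph tensors with $\|\mathbf G\|^2\le d$, for $d\ge9$ and $\varepsilon<1/8$.

| Graph | Edge weight | Nonzero entries | $\lambda$ | Order of $T(\varepsilon)$ |
|---|---|---|---|---|
| Ring | $1/2$ | $2d$ | $1-\cos(2\pi/d)$ | $d^2\log(d/\varepsilon)$ |
| $\sqrt d\times\sqrt d$ torus | $1/4$ | $4d$ | $\frac12(1-\cos(2\pi/\sqrt d))$ | $d\log(d/\varepsilon)$ |
| Ring with chords, $d$ prime | $1/3$ | $\le3d$ | $\asymp1$ | $\log(d/\varepsilon)$ |
| Star | $d/(2d-2)$ | $2d-2$ | $d/(2d-2)$ | $\log(d/\varepsilon)$ |
| Complete graph | $1/(d-1)$ | $d(d-1)$ | $d/(d-1)$ | $\log(d/\varepsilon)$ |

### 6.1 LOCAL TENSORS

Up to scaling, the ring is the tensor (K.8) that Gruhlke et al. use for images.

More generally, index the coordinates by $(\mathbb Z/L\mathbb Z)^2$ with $d=L^2\ge9$. Consider any tensor with $\|\mathbf G\|^2\le d$ that only couples pixels at distance at most $r$. The test vector $\phi_a=\cos(2\pi a_1/L)$ gives $\lambda\le4\pi^2r^2/d$. Therefore

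$$T_{\mathbf G}(\varepsilon)\ge\frac d{8\pi^2r^2}\log\frac d{8\varepsilon}.$$

### 6.2 NON-LOCAL SPARSE TENSORS

Every tensor with $\|\mathbf G\|^2\le d$ has $\lambda\le\operatorname{tr}\Lambda/(d-1)\le2$. The last three rows of the table are thus optimal up to a constant among all such tensors. Together with Section 6.1, this confirms the conjectured advantage of non-local noise for worst-case data.

The chords join each $i\ne0$ to $i^{-1}$ modulo $d$, with loops and repeated edges removed. This is a classical expander (Hoory et al., 2006, Section 2). Adding at most $d/2$ edges to the ring therefore saves a factor of order $d^2$.

The star needs only $d-1$ Brownian motions. It has the fewest possible nonzero entries, since $\lambda>0$ requires a connected profile.

## 7 CONCLUSION AND DISCUSSION

Among linear skew-symmetric noises with given entry variances, independent entries are optimal up to a universal constant. Their noising time is determined by one eigenvalue of a $d\times d$ matrix.

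The constants in the upper bound are not optimized and are too large to set a practical schedule. We do not prove cutoff. The two-sided estimate concerns KL divergence, and Pinsker's inequality transfers only its upper half to total variation. Particular data distributions may converge faster than the worst case. We do not treat drift terms, score estimation or time discretization. The last point matters for the star, whose center has total rate $d/2$, whereas the ring with chords has bounded rates.

# Appendix

## A NOTATION AND CLASSICAL FACTS

Vectors are multiplied, squared and compared entrywise. We write $\Pi=\mathbf 1\mathbf 1^\top/d$ and $\delta_{ij}=e_i-e_j$. The gradient $\nabla$ is the Riemannian gradient on $\mathbb S$, and $\mathcal L$ is the generator of (2.1).

Let $L_{ij}$ be the derivative along the rotation $e^{\theta J^{ij}}$, applied simultaneously to all vector arguments. Thus $L_{ij}x_i=x_j$ and $L_{ij}x_j=-x_i$. For a graph tensor, $\mathcal L=\frac12\sum_{i<j}c_{ij}L_{ij}^2$.

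We use the following standard results.

**(F1)** Every smooth positive probability density $f$ with respect to $\sigma$ satisfies $\int f\log f\,d\sigma\le\int\|\nabla f\|^2/f\,d\sigma$ (Bakry et al., 2014, Section 5.7).

**(F2)** A polynomial $g$ of degree at most $k$ in independent uniform signs satisfies $\mathbb Eg^4\le9^k(\mathbb Eg^2)^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9). Hence, if $\deg g_1\le1$ and $\deg g_2\le2$, then $\mathbb E[g_1^2g_2^2]\le27\,\mathbb Eg_1^2\,\mathbb Eg_2^2$.

**(F3)** Let $\mathsf H_t$ be the semigroup generated by the Laplace–Beltrami operator of $\mathbb S$. Its kernel from any point has Fisher information at most $d/(2t)$, by integrating the inequality of Li & Yau (1986). Every Lipschitz $F$ satisfies $\|\mathsf H_tF-F\|_1\le2\sqrt t\,\|\nabla F\|_1$ (Ledoux, 1994). The mean squared Euclidean displacement under $\mathsf H_t$ is $2d(1-e^{-t(d-1)/d})\le2dt$.

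**(F4)** The space $\mathcal H_\ell\subset L^2(\sigma)$ of spherical harmonics of degree $\ell$ is orthogonally equivalent to a subrepresentation of $(\mathbb R^d)^{\otimes\ell}$. The eigenvalues of $L_{ij}$ on it therefore have modulus at most $\ell$. For a unit vector $f\in\mathcal H_\ell$ and $g,g'\in SO(d)$,

$$\|f\circ g-f\circ g'\|_2\le\ell\|g-g'\|_{op},\qquad\sum_{i<j}\|L_{ij}f\|_2^2=\ell(\ell+d-2).$$

Every orthonormal basis of $\mathcal H_\ell$ satisfies $\sum_jf_j(x)^2=\dim\mathcal H_\ell\le(\ell+1)^d$.

## B PROOF OF THEOREM 3.1.1: THE LOWER BOUND

For symmetric $M$, let $F_M(x)=x^\top Mx$. Then

$$\mathcal LF_M=-F_{\mathcal AM},\qquad\mathcal AM=-\tfrac12\sum_k[[M,G^k],G^k].\tag{B.1}$$

The operator $\mathcal A$ preserves traceless symmetric matrices. It is self-adjoint for the Frobenius product, with $\langle M,\mathcal AM\rangle=\frac12\sum_k\|[M,G^k]\|_F^2$. For $M=\operatorname{diag}\phi$, this equals

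$$\tfrac12\sum_{i,j}c_{ij}(\phi_i-\phi_j)^2=\phi^\top\Lambda\phi .$$

Hence $\mathcal A$ has a traceless symmetric eigenmatrix $M$ with $\|M\|_F=1$ and eigenvalue in $[0,\lambda]$.

After a change of sign, the largest eigenvalue of $M$ is at least $d^{-1/2}$. Start the process at a corresponding eigenvector in $\mathbb S$. Then

$$\mathbb EF_M(x_s)\ge y:=\min\{1,\sqrt d\,e^{-\lambda s}\}.$$

Write a standard Gaussian vector as $g=\varrho x$, where $x\sim\sigma$ is independent of $\varrho\ge0$ and $\mathbb E\varrho^2=1$. Then $\mathbb E[F_M(g)\mid x]=F_M(x)$. For $0\le\theta\le1/4$, Jensen's inequality gives

$$\log\int e^{\theta F_M}d\sigma\le-\tfrac12\log\det(I-2\theta M)\le2\theta^2 .$$

The last step uses $\operatorname{tr}M=0$ and $-\log(1-u)\le u+u^2$ for $|u|\le1/2$. The variational formula for the divergence now yields $D_{KL}(p_s\|\sigma)\ge\theta y-2\theta^2$. Take $\theta=y/4$. $\square$

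## C ENTROPY DECAY FOR SMOOTH DATA

In Sections C and D the tensor is $\mathbf G_c$, and time is rescaled so that $\lambda=1$.

Let $f_0$ be a smooth positive probability density with respect to $\sigma$. The density at time $s$ is $f_s(x)=\mathbb Ef_0(U_s^\top x)$. Put

$$H(s)=\int f_s\log f_s\,d\sigma,\qquad I_0=\int\frac{\|\nabla f_0\|^2}{f_0}\,d\sigma .$$

**Proposition C.1.** *There is a universal $\kappa_0\in(0,1]$ such that $H(T)\le Cd^3e^{-\kappa_0T}I_0$ for all $T\ge0$.*

### C.1 THE JOINT LAW OF THE POINT AND ITS SCORE

A *form* is a continuous function $\Phi(x,v)$ of $x\in\mathbb S$ and $v\perp x$ that is a quadratic form in $v$. Fix $T,\kappa>0$ and define

$$\mathcal I_s[\Phi]=\int\Phi(x,\nabla\log f_s)f_s\,d\sigma,\qquad\nu[\Phi]=\int_0^Te^{\kappa s}\mathcal I_s[\Phi]\,ds,\qquad N=\nu[\|v\|^2].$$

Thus $\nu$ is integration against a finite positive measure with compact support. Let $P_u\Phi(x,v)=\mathbb E\Phi(U_ux,U_uv)$.

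**Lemma C.1.1.** *If $0\le\Phi\le K\|v\|^2$, then for all $u\ge0$,*

$$e^{-\kappa u}\nu[\Phi]\le\nu[P_u\Phi]+uKI_0 .\tag{C.1}$$

*Proof.* We have $f_{s+u}(x)=\mathbb Ef_s(U_u^\top x)$ and $\nabla f_{s+u}(x)=\mathbb E[U_u\nabla f_s(U_u^\top x)]$. The map $(v,t)\mapsto\Phi(x,v)/t$ is jointly convex for $t>0$. Jensen's inequality and rotation invariance of $\sigma$ give

$$\mathcal I_{s+u}[\Phi]\le\mathcal I_s[P_u\Phi].$$

In particular $\mathcal I_s[\|v\|^2]\le I_0$. Bound the integral defining $\nu[\Phi]$ by the integrals over $[0,u]$ and $[u,T+u]$. These are at most $e^{\kappa u}uKI_0$ and $e^{\kappa u}\nu[P_u\Phi]$ respectively. $\square$

Set

$$\omega_{ij}=v_ix_j-v_jx_i,\qquad Q(x,v)=\sum_{i<j}c_{ij}\omega_{ij}^2 .$$

Integration by parts gives $H'(s)=-\frac12\mathcal I_s[Q]$. Integrating against $e^{\kappa s}$ and using (F1), we obtain

$$\nu[Q]\le2I_0+2\kappa N-2e^{\kappa T}H(T).\tag{C.2}$$

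It remains to bound $\nu[Q]$ below by a universal multiple of $N$, up to an error involving $I_0$.

Let $\tau>0$ satisfy $\kappa\tau\le1$. Let $U=U_\xi$, where $\xi$ is an independent exponential time of mean $\tau$, and put $R\Phi(x,v)=\mathbb E\Phi(Ux,Uv)$. Averaging (C.1) over $u=\xi$ gives

$$\nu[\Phi]\le(1+\kappa\tau)\,\nu[R\Phi]+2\tau KI_0\qquad\text{whenever }0\le\Phi\le K\|v\|^2.\tag{C.3}$$

The constants in Sections C.2–C.4 do not depend on $\tau$, $\kappa$ or $T$.

### C.2 SPREADING OF THE ENERGY

The random matrix $Z=(U_{ai}^2)_{a,i}$ is doubly stochastic. Denote its $a$-th row by $\zeta^a$, and put

$$\bar Z=\mathbb EZ,\qquad Z_0=Z-\Pi,\qquad\eta=\frac3d+\frac3{2\tau}.$$

For a finite family $\varphi=(\phi^\alpha)$ of vectors, define the vector $\operatorname{load}(\varphi)=\sum_\alpha(\phi^\alpha)^2$. We write $Z_0^\top\varphi$ for the family $(Z_0^\top\phi^\alpha)$.

**Lemma C.2.1.** *We have $\bar Z=(I+\tau\Lambda)^{-1}$. For all $a,b,\phi,\varphi$,*

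$$\mathbb E\langle\zeta^a,\zeta^b\rangle\le\eta,\qquad\mathbb E\|Z_0^\top\phi\|^2\le\eta\|\phi\|^2,\tag{C.4}$$

$$\mathbb E\|\operatorname{load}(Z_0^\top\varphi)\|\le2\sqrt\eta\,\|\operatorname{load}(\varphi)\| .\tag{C.5}$$

*Proof.* For $z=x^2$ we have $L_{ij}z=2x_ix_j\delta_{ij}$. It follows that

$$\mathcal Lz=-\Lambda z,\qquad\mathcal L(zz^\top)=-\Lambda zz^\top-zz^\top\Lambda+4\sum_{i<j}c_{ij}z_iz_j\delta_{ij}\delta_{ij}^\top .$$

Apply these identities to the columns of $U_s$. The first gives $\bar Z$. The second shows that $\mu=\mathbb E[ZZ^\top]$ solves

$$\frac{\mu-I}\tau=-\Lambda\mu-\mu\Lambda+4\sum_{i<j}c_{ij}\mu_{ij}\delta_{ij}\delta_{ij}^\top .\tag{C.6}$$

Let $\mu_*=\mu_{ab}\ge0$ be the largest off-diagonal entry. The $(a,b)$ entry of (C.6) reads

$$\frac{\mu_*}\tau=\sum_kc_{ak}(\mu_{kb}-\mu_*)+\sum_kc_{bk}(\mu_{ak}-\mu_*)-4c_{ab}\mu_*\le c_{ab}(\mu_{aa}+\mu_{bb}-6\mu_*).$$

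Therefore $3\mu_*\le\max_k\mu_{kk}$.

The last term in (C.6) is at most $4\mu_*\Lambda$ in the semidefinite order. Solving the Lyapunov equation gives

$$\mu\preceq\int_0^\infty e^{-u/\tau}e^{-u\Lambda}\big(\tau^{-1}I+4\mu_*\Lambda\big)e^{-u\Lambda}du\preceq\Pi+\Big(\frac1{2\tau}+2\mu_*\Big)I .$$

So $3\mu_*\le\max_k\mu_{kk}\le\eta/3+2\mu_*$, which gives $\mu_*\le\eta/3$. Hence all entries of $\mu$ are at most $\eta$, and $\mu\preceq\eta I$ on $\mathbf 1^\perp$. Since $Z_0^\top\phi=Z^\top(I-\Pi)\phi$, this proves (C.4).

Consider $\phi\mapsto Z_0^\top\phi$ as a map from $\ell^p$ to $L^p(\mathbb P;\ell^p)$. Its norm is at most $\sqrt\eta$ for $p=2$ and at most $2$ for $p=\infty$, also over the complex numbers. The Riesz–Thorin theorem gives

$$\mathbb E\|Z_0^\top\phi\|_4^4\le4\eta\|\phi\|_4^4 .$$

Insert $\phi=\sum_\alpha g_\alpha\phi^\alpha$ with independent standard Gaussians $g_\alpha$, and average over them. Since $\mathbb E_g\|\phi\|_4^4=3\|\operatorname{load}(\varphi)\|^2$, we obtain

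$$\mathbb E\|\operatorname{load}(Z_0^\top\varphi)\|^2\le4\eta\|\operatorname{load}(\varphi)\|^2 .$$

This implies (C.5). $\square$

### C.3 A CLOSED SYSTEM OF MOMENT INEQUALITIES

Write $z=x^2$ and $w=xv$, so that $\sum_az_a=d$ and $\sum_aw_a=0$. Define nonnegative vectors $n,h,q$ by

$$n_a=\nu[v_a^2],\qquad h_a=\max_b\nu[v_a^2z_b^2],\qquad q_a=\max_{\phi\perp\mathbf 1,\ \|\phi\|=1}\nu[v_a^2\langle\phi,z\rangle^2].$$

By Cauchy–Schwarz, $\nu[v_a^2z_jz_k]\le h_a$ for all $j,k$.

Let $\rho$ be the least constant such that, for all finite families $\varphi$ and all indices $b_\alpha$,

$$\nu[W]\le\rho\,\|\operatorname{load}(\varphi)\|,\qquad\text{where }W=\sum_\alpha z_{b_\alpha}\langle\phi^\alpha,w\rangle^2 .\tag{C.7}$$

It is finite because $W\le d^{5/2}\|\operatorname{load}(\varphi)\|\,\|v\|^2$. By averaging, (C.7) remains true when each $z_{b_\alpha}$ is replaced by a convex combination of the coordinates of $z$. In particular, each may be replaced by $1$.

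Finally, put

$$I_1=\tau d^2I_0,\qquad N_1=N+dI_1 .$$

**Lemma C.3.1.** *There is a universal $\eta_0\in(0,1/2]$ such that, if $\eta\le\eta_0$, then*

$$\sqrt d\,\big(\|n\|+\|h\|+\|q\|+\rho\big)\le CN_1 .$$

*Proof.* *Random signs.* Let $S$ be a diagonal matrix of signs. Since $SJ^{ij}S=\pm J^{ij}$, the matrix $SUS$ has the same law as $U$. Now take the signs $S_i$ independent, uniform and independent of $U$, and write $x'=USx$ and $v'=USv$. Every form that depends only on $v^2,z,w$ then satisfies

$$R\Phi(x,v)=\mathbb E\,\mathbb E_S\Phi(x',v').$$

With $z'=x'^2$ and $w'=x'v'$, we have

$$\mathbb E_Sv_a'^2=\langle\zeta^a,v^2\rangle,\qquad\mathbb E_Sz_b'=\langle\zeta^b,z\rangle,\qquad\mathbb E_Sz_b'^2\le3\langle\zeta^b,z\rangle^2 .$$

For a vector $y\ge0$, let $\hat y=(\bar Zy^2)^{1/2}$. Then $\|\hat y\|=\|y\|$. For every random variable $X\ge0$ with $\mathbb EX^2\le\eta$, Cauchy–Schwarz gives

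$$\mathbb E[X(Zy)_a]\le\mathbb E\big[X(Zy^2)_a^{1/2}\big]\le\sqrt\eta\,\hat y_a .\tag{C.8}$$

*The vector $n$.* By (C.3), $n\le2\bar Zn+2I_1\mathbf 1$. Also $\|\bar Zn\|\le N/\sqrt d+\|n\|/(1+\tau)$. Since $\eta\le1/2$ forces $\tau\ge3$, we get

$$\sqrt d\,\|n\|\le4N_1 .\tag{C.9}$$

*The vector $h$.* By (F2),

$$\mathbb E_S[v_a'^2z_b'^2]\le81\langle\zeta^a,v^2\rangle\langle\zeta^b,z\rangle^2 .$$

Write $\langle\zeta^b,z\rangle=1+\langle\zeta^b-\mathbf 1/d,z\rangle$. The vector $\zeta^b-\mathbf 1/d$ is orthogonal to $\mathbf 1$ and has norm at most $\|\zeta^b\|\le1$. By (C.4), we may apply (C.8) with $X=\|\zeta^b\|^2$. This gives

$$\nu[R(v_a^2z_b^2)]\le162\,\mathbb E\big[(Zn)_a+\|\zeta^b\|^2(Zq)_a\big]\le162\big((\bar Zn)_a+\sqrt\eta\,\hat q_a\big).\tag{C.10}$$

*The vector $q$.* For any $\phi$, let $\Xi=U^\top\operatorname{diag}(\phi)U$. Then

$$\Xi_{ii}=(Z^\top\phi)_i,\qquad\sum_j\Xi_{ij}^2=(Z^\top\phi^2)_i .$$

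Let $\phi\perp\mathbf 1$ be a unit vector, so that $\sum_{i,j}\Xi_{ij}^2=1$. Since $\langle\phi,z'\rangle=\sum_{i,j}\Xi_{ij}S_iS_jx_ix_j$,

$$\mathbb E_S\langle\phi,z'\rangle^2=\langle Z_0^\top\phi,z\rangle^2+2\sum_{i\ne j}\Xi_{ij}^2z_iz_j .$$

Here $Z_0^\top\phi=Z^\top\phi$ is orthogonal to $\mathbf 1$ and has norm at most $1$. Apply (F2), then (C.4) and (C.8) with $X=\|Z_0^\top\phi\|^2$. We obtain

$$\nu[R(v_a^2\langle\phi,z\rangle^2)]\le27\sqrt\eta\,\hat q_a+54(\bar Zh)_a .\tag{C.11}$$

*The constant $\rho$.* For arbitrary $\phi$, we have $\langle\phi,w'\rangle=\sum_{i,j}\Xi_{ij}S_iS_jv_ix_j$. Since $w\perp\mathbf 1$,

$$\mathbb E_S\langle\phi,w'\rangle^2=\langle Z_0^\top\phi,w\rangle^2+\sum_{i<j}\Xi_{ij}^2(v_ix_j+v_jx_i)^2\le\langle Z_0^\top\phi,w\rangle^2+2\sum_{i,j}\Xi_{ij}^2v_i^2z_j .$$

By (F2), $\mathbb E_S[z_b'\langle\phi,w'\rangle^2]$ is at most $27\langle\zeta^b,z\rangle$ times this expression. Sum over the family, and apply (C.7) for each fixed $U$. With (C.5), we get

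$$\begin{aligned}\nu[RW]&\le27\rho\,\mathbb E\|\operatorname{load}(Z_0^\top\varphi)\|+54\langle\bar Z\operatorname{load}(\varphi),h\rangle\\&\le54\big(\sqrt\eta\,\rho+\|h\|\big)\|\operatorname{load}(\varphi)\| .\end{aligned}\tag{C.12}$$

*Closing the system.* The forms defining $h$ and $q$ are at most $d^2\|v\|^2$. The right sides of (C.10) and (C.11) do not depend on $b$ or $\phi$. Combining (C.3) with (C.10)–(C.12) therefore yields

$$\begin{aligned}\|h\|&\le C\big(\|n\|+\sqrt\eta\,\|q\|+\sqrt d\,I_1\big),\\ \|q\|&\le C\big(\|h\|+\sqrt\eta\,\|q\|+\sqrt d\,I_1\big),\\ \rho&\le C\big(\|h\|+\sqrt\eta\,\rho+\sqrt d\,I_1\big).\end{aligned}$$

All these quantities are finite. Substitute the first inequality into the second. For $\eta$ below a universal threshold, the terms containing $\sqrt\eta$ can be absorbed into the left sides. Conclude with (C.9). $\square$

### C.4 A TRUNCATED DISSIPATION

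Define

$$\Phi_*(x,v)=\min_{u\in\mathbb R^d}\big\{\|v-u\|^2+4Q(x,u)\big\}.$$

If $Q=v^\top\Sigma(x)v$, then $\Phi_*=v^\top4\Sigma(I+4\Sigma)^{-1}v$. Hence $\Phi_*$ is a form, and

$$0\le\Phi_*\le\|v\|^2,\qquad\Phi_*\le4Q .$$

**Lemma C.4.1.** *There are universal $\eta_1,\beta\in(0,1]$ such that, if $\eta\le\eta_1$, then*

$$\nu[R\Phi_*]\ge\beta(N-dI_1).$$

*Proof.* Assume $\eta\le\eta_0$.

*A polynomial lower bound.* Since $\lambda=1$, we have $\Lambda_{aa}\ge1-1/d\ge1/2$. The matrix $\gamma_{ab}=c_{ab}/\Lambda_{aa}$ therefore has zero diagonal, row sums $1$, and $\gamma_{ab}\le2c_{ab}$. Its columns $\gamma^b$ form a family whose load has entries at most $1$, and so has norm at most $\sqrt d$. Put

$$y=\sum_{a,b}\gamma_{ab}v_ax_b\,J^{ab}x,\qquad\text{so that}\qquad y_k=v_k(\gamma z)_k-x_k\langle\gamma^k,w\rangle .$$

Define the forms

$$A=\langle v,y\rangle=\sum_{a,b}\gamma_{ab}(v_a^2z_b-w_aw_b),\qquad A'=\|y\|^2+\sum_{a,b}\gamma_{ab}v_a^2z_b .$$

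For every $u$, Cauchy–Schwarz gives $\langle u,y\rangle^2\le4Q(x,u)\sum_{a,b}\gamma_{ab}v_a^2z_b$. Write $A=\langle v-u,y\rangle+\langle u,y\rangle$ at the minimizing $u$. A second application of Cauchy–Schwarz gives $A^2\le\Phi_*A'$. Thus, for every $\beta>0$,

$$\Phi_*\ge2\beta A-\beta^2A' .\tag{C.13}$$

*Upper bound for $A'$.* We have

$$A'\le\|v\|^2+3\sum_{a,b}\gamma_{ab}v_a^2z_b^2+2\sum_bz_b\langle\gamma^b,w\rangle^2 .$$

By (C.10), (C.12) and Lemma C.3.1,

$$\nu[RA']\le N+C\sqrt d\,\big(\|n\|+\|q\|+\|h\|+\rho\big)\le CN_1 .\tag{C.14}$$

*Lower bound for $A$.* Fix $a\ne b$ and put $\chi_i=U_{ai}U_{bi}$. Then $\chi\perp\mathbf 1$, and $\mathbb E\|\chi\|^2=\mathbb E\langle\zeta^a,\zeta^b\rangle\le\eta$.

The moment $\mathbb E[S_iS_jS_kS_l]$ is the sum of the indicators of the three pairings, minus twice the indicator that all four indices agree. The latter contribution is the same for $v_a'^2z_b'$ and for $w_a'w_b'$. Hence

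$$\begin{aligned}\mathbb E_S[v_a'^2z_b'-w_a'w_b']={}&\langle\zeta^a,v^2\rangle\langle\zeta^b,z\rangle-\langle\chi,v^2\rangle\langle\chi,z\rangle\\&-\langle\zeta^a,w\rangle\langle\zeta^b,w\rangle+\langle\chi,w\rangle^2 .\end{aligned}\tag{C.15}$$

The fourth term is nonnegative, and we discard it.

Let $r=(nq)^{1/2}$, so that $\|r\|\le\|n\|+\|q\|$. For $\phi\perp\mathbf 1$, Cauchy–Schwarz gives $|\nu[v_i^2\langle\phi,z\rangle]|\le\|\phi\|r_i$. By (C.8), the first term of (C.15) satisfies

$$\mathbb E\,\nu[\langle\zeta^a,v^2\rangle\langle\zeta^b,z\rangle]\ge(\bar Zn)_a-\mathbb E\big[\|\zeta^b\|(Zr)_a\big]\ge(\bar Zn)_a-\sqrt\eta\,\hat r_a .$$

The rows of $U$ are unit vectors, so $\sum_i|\chi_i|r_i\le(Zr^2)_a^{1/2}$. The second term therefore satisfies

$$\mathbb E\,\big|\nu[\langle\chi,v^2\rangle\langle\chi,z\rangle]\big|\le\mathbb E\big[\|\chi\|(Zr^2)_a^{1/2}\big]\le\sqrt\eta\,\hat r_a .$$

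For the third term, we first sum against $\gamma$. Since $w\perp\mathbf 1$,

$$\sum_{a,b}\gamma_{ab}\langle\zeta^a,w\rangle\langle\zeta^b,w\rangle=\sum_b\langle Z_0^\top\gamma^b,w\rangle\langle Z_0^\top e_b,w\rangle\le\frac12\sum_b\Big(\langle Z_0^\top\gamma^b,w\rangle^2+\langle Z_0^\top e_b,w\rangle^2\Big).$$

Both families $(\gamma^b)$ and $(e_b)$ have loads of norm at most $\sqrt d$. By (C.7) and (C.5), applying $\mathbb E\,\nu$ to the right side gives at most $2\sqrt{\eta d}\,\rho$.

Sum (C.15) against $\gamma_{ab}$, using $\sum_a(\bar Zn)_a=N$ and $\sum_a\hat r_a\le\sqrt d\,\|r\|$. By Lemma C.3.1,

$$\nu[RA]\ge N-2\sqrt{\eta d}\,(\|r\|+\rho)\ge N-C\sqrt\eta\,N_1 .\tag{C.16}$$

*Conclusion.* Let $C_1\ge1$ dominate the final constants in (C.14) and (C.16). Choose $\beta=1/(2C_1)$, and choose $\eta_1\le\eta_0$ with $2C_1\sqrt{\eta_1}\le1/2$. Then (C.13) gives

$$\nu[R\Phi_*]\ge2\beta N-\beta N_1=\beta(N-dI_1).\qquad\square$$

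### C.5 PROOF OF PROPOSITION C.1

*Large dimensions.* Suppose $d\ge6/\eta_1$. Take $\tau=3/\eta_1$ and $\kappa=\beta/(8+\tau)$. Then $\eta\le\eta_1$ and $\kappa\tau\le1$.

Apply (C.3) to $\|v\|^2-\Phi_*$. Since $R\|v\|^2=\|v\|^2$ and $R\Phi_*\ge0$, we obtain

$$\nu[R\Phi_*]\le\nu[\Phi_*]+\kappa\tau N+2\tau I_0 .$$

Combine this with Lemma C.4.1, the bound $\Phi_*\le4Q$ and (C.2):

$$\beta N-\beta\tau d^3I_0\le(8+2\tau)I_0+(8+\tau)\kappa N-8e^{\kappa T}H(T).$$

The terms in $N$ cancel, leaving $H(T)\le Cd^3e^{-\kappa T}I_0$.

*Bounded dimensions.* It suffices to obtain, for every $d$, a rate that depends only on $d$. Let $\Omega=(\omega_{ab}^2)_{a,b}$, whose entries sum to $2d\|v\|^2$. We have $L_{ij}\omega_{ij}=0$. For $k\ne i,j$, we have $L_{ij}\omega_{ik}=\omega_{jk}$ and $L_{ij}\omega_{jk}=-\omega_{ik}$. Therefore

$$\mathcal L\Omega=-\Lambda\Omega-\Omega\Lambda-2\sum_{i<j}c_{ij}\omega_{ij}^2\delta_{ij}\delta_{ij}^\top .$$

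Let $\Psi=\operatorname{tr}(\Lambda^+\Omega)$, where $\Lambda^+$ is the pseudoinverse. Since $\|\Lambda^+\|_{op}=1$, $\Lambda^+\Lambda=I-\Pi$ and $\operatorname{tr}\Omega=0$,

$$|\Psi|\le2d\|v\|^2,\qquad\mathcal L\Psi\ge4\|v\|^2-4Q .$$

Apply (C.1) to the polynomial form $2d\|v\|^2-\Psi$ with $K=4d$. Equality holds at $u=0$, so we may compare derivatives there. This gives

$$N\le\nu[Q]+d\kappa N+dI_0 .$$

Take $\kappa=1/(d+2)$. Then (C.2) yields $2e^{\kappa T}H(T)\le(d+2)I_0$. For $d<6/\eta_1$, this rate is bounded below by a universal constant. $\square$

## D PROOF OF THEOREM 3.2.1: ARBITRARY DATA

### D.1 A DENSITY BOUND UNIFORM IN THE WEIGHTS

**Lemma D.1.1.** *For $s>0$, the process has a smooth transition density $k_s(x,y)$ with respect to $\sigma$. For $s\ge1$, it satisfies $k_s\le e^{Cd^3}$.*

*Proof.* Call an edge *heavy* if $c_{ij}\ge1/d$. Since $\lambda=1$, every cut $(V,V^c)$ has weight at least $|V||V^c|/d$, so it contains a heavy edge. The heavy edges therefore form a connected graph.

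We first prove a claim. Suppose that $a$ and $b$ are joined by a simple path of $k\le2^j$ heavy edges, and that $0<\theta\le10^{-j}$. Then some product $g$ of at most $4^j$ rotations by $\pm\theta$ along heavy edges satisfies

$$\|g-I-\theta^kJ^{ab}\|_{op}\le10^j\theta^{k+1}.\tag{D.1}$$

For $k=1$, take $g=e^{\theta J^{ab}}$. Otherwise, split the path at an interior vertex $i$ into two paths of length at most $2^{j-1}$. Let $g_1,g_2$ be given by induction, and set $g=g_1g_2g_1^{-1}g_2^{-1}$. Then

$$g-I=[g_1-I,\ g_2-I]\,g_1^{-1}g_2^{-1},\qquad[J^{ai},J^{ib}]=J^{ab}.$$

The bracket on the left differs from $\theta^kJ^{ab}$ by at most $6\cdot10^{j-1}\theta^{k+1}$. Also $\|g_1^{-1}g_2^{-1}-I\|_{op}\le4\theta$. This proves (D.1). We may always take $2^j\le2d$, so that $4^j\le4d^2$ and $10^j\le10d^4$.

Now let $f\in\mathcal H_\ell$ be a unit vector with $\ell^{1/d}\ge150d^5$, and put $\mathcal E=\langle f,-\mathcal Lf\rangle$. By (F4), some pair $a,b$ has $\|L_{ab}f\|_2\ge\ell/d$. The bound on the eigenvalues of $L_{ab}$ then gives

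$$\|f\circ e^{J^{ab}/\ell}-f\|_2\ge\frac2{\pi d}.$$

Apply (D.1) to this pair with $\theta=\ell^{-1/k}\le\ell^{-1/d}$. We obtain

$$\|g-e^{J^{ab}/\ell}\|_{op}\le\frac{11d^4\theta}\ell\le\frac1{10d\ell}.$$

By (F4), $\|f\circ g-f\|_2\ge1/(2d)$. On the other hand, each factor of $g$ moves $f$ by at most $\theta\sqrt{2d\mathcal E}$. Hence $\mathcal E\ge\ell^{2/d}/(128d^7)$.

Put $K=(150d^5)^2$. For every $\ell\ge1$, the eigenvalues of $-\mathcal L$ on $\mathcal H_\ell$ are thus at least $\ell^{2/d}/K-1$. This bound is trivial for the degrees not treated above. Derivatives of normalized harmonics grow polynomially in $\ell$, so the eigenfunction expansion of $k_s$ converges with all its derivatives.

For $s\ge1$, use (F4) and the inequality $e^{-u}\le(d^2)!\,u^{-d^2}$ for $u>0$:

$$k_s(x,y)\le1+e\,(d^2)!\,K^{d^2}\sum_{\ell\ge1}(2\ell)^d\ell^{-2d}\le e^{Cd^3}.\qquad\square$$

### D.2 REMOVING THE SMOOTHNESS ASSUMPTION

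Fix $x_0\in\mathbb S$ and put $f_s=(1+k_s(x_0,\cdot))/2$. For $s>0$, this is the smooth positive density of the process started from $(\sigma+\delta_{x_0})/2$.

Let $s\ge1$. By Lemma D.1.1, the entropy of $f_s$ is at most $Cd^3$. Its derivative in time is $-\frac12\mathcal I_s[Q]$. Hence there is $s'\in[s,s+1]$ with

$$\mathcal I_{s'}[Q]\le Cd^3 .\tag{D.2}$$

Write $f=f_{s'}$.

*Convergence after smoothing.* The semigroup $\mathsf H_t$ commutes with rotations, and hence with the forward evolution. Apply Proposition C.1 to the initial density $\mathsf H_t(\sigma+\delta_{x_0})/2$. Its Fisher information is at most $d/(2t)$, by (F3) and convexity. Pinsker's inequality gives

$$\|\mathsf H_tf-1\|_1\le Cd^2t^{-1/2}e^{-\kappa_0s/2}.\tag{D.3}$$

*Ellipticity away from the coordinate hyperplanes.* Let $0<\theta\le1/4$, and suppose that $\min_a|x_a|\ge\theta$ and $v\perp x$. Put $u_a=v_a/x_a$, and let $\bar u$ be the mean of the $u_a$. Then

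$$Q(x,v)=\sum_{a<b}c_{ab}z_az_b(u_a-u_b)^2\ge\theta^4\|u-\bar u\mathbf 1\|^2\ge\frac{\theta^4}d\|v-\bar ux\|^2\ge\frac{\theta^4}d\|v\|^2 .\tag{D.4}$$

Define the $\theta^{-1}$-Lipschitz cutoff

$$\psi(x)=\min\big\{1,\ (\theta^{-1}\min_a|x_a|-1)_+\big\}.$$

Under $\sigma$, each coordinate has a universally bounded density on $[-1/2,1/2]$. Hence $\sigma(\psi<1)\le Cd\theta$. By (D.2), (D.4) and Cauchy–Schwarz,

$$\|\nabla(\psi f)\|_1\le\theta^{-1}+\sqrt d\,\theta^{-2}\,\mathcal I_{s'}[Q]^{1/2}\le Cd^2\theta^{-2}.$$

*Total variation.* Decompose

$$\psi(f-1)=\big[\psi f-\mathsf H_t(\psi f)\big]+\big[\mathsf H_t(\psi f)-\psi\,\mathsf H_tf\big]+\psi(\mathsf H_tf-1).$$

By (F3), the first two terms have $L^1$ norms at most $Cd^2\theta^{-2}\sqrt t$ and $\theta^{-1}\sqrt{2dt}$. With (D.3), we get

$$\int(1-f)_+d\sigma\le\sigma(\psi<1)+\|\psi(f-1)\|_1\le Cd^2\big(\theta+\theta^{-2}\sqrt t+t^{-1/2}e^{-\kappa_0s/2}\big).$$

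Choose $\theta=e^{-\kappa_0s/8}$ and $t=\theta^6$. The right side becomes $Cd^2\theta$, a bound that holds trivially if $\theta>1/4$. Total variation to $\sigma$ is nonincreasing in time. Therefore $k=k_{s+1}(x_0,\cdot)$ satisfies

$$\int(k-1)_+d\sigma\le Cd^2e^{-\kappa_0s/8}.$$

*KL divergence.* Where $k>1$, we have $k\log k\le(k-1)(1+\log k)$. Elsewhere $k\log k\le0$. Lemma D.1.1 therefore gives

$$\int k\log k\,d\sigma\le Cd^5e^{-\kappa_0s/8}.$$

This bound is uniform in $x_0$. By (2.2), and after undoing the time rescaling, it proves (3.2) with $\kappa_*=\kappa_0/8$. The upper bound in (3.3) follows, and the lower bound is (3.1). $\square$

## E PROOF OF THEOREM 3.3.1: THE ENTROPY PLATEAU

Let $M$ be the diagonal matrix with entries $M_a=2^{\operatorname{dist}(1,a)}$, where distances are taken in the graph of the profile. By (B.1),

$$\mathcal LF_M(x)=\tfrac12\sum_{a,j,b}x_ax_b(M_a-2M_j+M_b)\sum_kG^k_{aj}G^k_{jb}.$$

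The inner sum has modulus at most $\sqrt{c_{aj}c_{jb}}$. When it is nonzero, $|M_a-2M_j+M_b|\le2M_j$. Hence

$$\mathcal LF_M\le\sum_jM_j\Big(\sum_a\sqrt{c_{aj}}\,|x_a|\Big)^2\le\Delta\sum_{a,j}M_jc_{aj}x_a^2\le2\Delta F_M .$$

Let $V$ be the ball of radius $r=\lfloor\log d/(2\log\Delta)\rfloor$ around vertex $1$. Then $|V|\le2\sqrt d$. Gronwall's inequality gives

$$\mathbb E\|(U_se_1)_{V^c}\|^2\le2^{-r}e^{2\Delta s},$$

which tends to zero uniformly over the stated range of $s$. Since $U_s$ is orthogonal,

$$\sqrt{d/2}\le|\langle x_s,U_se_1\rangle|\le\|(x_s)_V\|+\sqrt d\,\|(U_se_1)_{V^c}\| .$$

For each fixed $0<u<1/2$, the event $\mathcal V=\{\|x_V\|^2\ge ud\}$ thus has $p_s(\mathcal V)=1-o(1)$.

Under $\sigma$, the variable $\|x_V\|^2/d$ has law $\mathrm{Beta}(|V|/2,(d-|V|)/2)$. Since $|V|=o(d)$, Stirling's formula gives $\log\sigma(\mathcal V)=\frac d2\log(1-u)+o(d)$. By data processing,

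$$D_{KL}(p_s\|\sigma)\ge p_s(\mathcal V)\log\frac1{\sigma(\mathcal V)}-\log2=-\frac d2\log(1-u)-o(d).$$

The same Beta estimate, applied to a single coordinate, gives

$$D_{KL}(p_s\|\sigma)\le D_{KL}(p_0\|\sigma)=-\log\sigma(x_1^2\ge d/2)=\frac d2\log2+o(d).$$

Letting $u\uparrow1/2$ proves the asymptotic formula. The last assertion of the theorem follows by taking $s$ at the right end of the stated range. $\square$
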